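# Deciding weak conditional independence in possibility theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrelatedness, strong independence and weak independence are three ordinal notions of independence between events. We extend them to conditional statements about sets of variables with arbitrary finite domains, and ask when a list of statements implies another. For probabilistic independence this problem is undecidable. We show that for weak independence it is decidable, and EXPTIME-complete, provided that distributions may declare some worlds impossible. We give a complete axiomatization in a language of comparisons between marginals, and extend the decision procedure to default rules. The result is sharp in two directions. Implication is undecidable for the other two notions, and it is undecidable for weak independence over strictly positive distributions.

## 0 INTRODUCTION

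An independence assumption is useful to the extent that its consequences can be worked out. Dubois, Fariñas del Cerro, Herzig and Prade (1994) compared three ordinal notions of independence between events. For plausible reasoning they recommended the *weak* one, under which an accepted belief remains accepted when the new information arrives. They observed that it does not yield a graphoid, so that Bayesian methods do not carry over, and they left open how to reason with its conditional form. They also set aside independence between variables.

This paper determines the logic of weak conditional independence between variables, and shows that it behaves very differently from its probabilistic counterpart.

**Main Theorem.** Let the domains of the variables range over all finite sets.

1. Over all possibility distributions, implication between weak independence statements is EXPTIME-complete. In a language of comparisons between marginals, it is completely axiomatized by order axioms, modus ponens and one induction rule.
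2. Over all possibility distributions, implication is undecidable for strong independence and for unrelatedness.
3. Over strictly positive possibility distributions, implication is undecidable for weak independence.

Part 1 is the principal result. It rests on a characterization of the local data that can be assembled into a joint distribution. The case of unrelatedness merely restates a theorem of Herrmann.

After recalling earlier work and the definitions, we prove part 2 in Section 3, part 1 in Section 4 and part 3 in Section 5. We then compare the notions and add default rules.

## 1 PROBABILISTIC AND QUALITATIVE INDEPENDENCE

### 1.1 The Implication Problem

Probabilistic conditional independence has complete axiomatizations for restricted statements, such as marginal or saturated ones (Geiger and Pearl 1993). In general it has no finite axiomatization (Studený 1992). Li (2023) and Kühne and Yashfe (2022) proved that its implication problem is undecidable.

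The relational counterpart is the embedded multivalued dependency. For disjoint sets of attributes, a relation satisfies $E(X;Y|Z)$ if, for any two tuples that agree on $Z$, some tuple agrees with the first on $XZ$ and with the second on $YZ$. We use the following result.

**Theorem** (Herrmann 1995, 2006). It is undecidable whether a finite set of such dependencies implies another one over finite relations.

### 1.2 Ordinal Independence

Benferhat, Dubois and Prade (1996) use the conditional form of weak independence between events in default reasoning. Dubois et al. (1997) axiomatize independence between events and relate it to belief change. For variables, Fonck (1994), de Campos and Huete (1999) and Ben Amor et al. (2002) propose definitions and examine their properties, notably the graphoid axioms. We know of no earlier decision procedure for unrestricted conditional statements under any of these notions.

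Our procedure is related to the type constructions used for the guarded fragment of first-order logic (Andréka, van Benthem and Németi 1998; Grädel 1999). The coding in Theorem 4.1 is ordinary additive secret sharing.

## 2 POSSIBILITY THEORY

### 2.1 Distributions and Ranks

Let $V$ be a finite set of variables, each with a finite nonempty domain. An *assignment* gives values to some variables, and a *world* gives values to all of them. Juxtaposition denotes union, of sets or of assignments, and $\omega_S$ is the restriction of $\omega$ to $S$.

A possibility distribution $\pi$ maps worlds to $[0,1]$ and has maximum 1. It is *positive* if it never vanishes. For events, $\Pi(A)=\max_{\omega\in A}\pi(\omega)$, with $\Pi(\emptyset)=0$. When $\Pi(A)>0$, the conditional possibility $\Pi(C|A)$ is 1 if $\Pi(A\wedge C)=\Pi(A)$, and is $\Pi(A\wedge C)$ otherwise. Put $N(C|A)=1-\Pi(\neg C|A)$. We say that $C$ is *accepted* given $A$ if $N(C|A)>0$, that is, if $\Pi(A\wedge C)>\Pi(A\wedge\neg C)$.

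It is convenient to use the *rank* $\kappa=-\log\Pi$, so that lower ranks are more plausible. An assignment $a$ is *possible* if $\kappa(a)<\infty$. In that case:

- a *best extension* of $a$ is a world that extends $a$ and has rank $\kappa(a)$;
- $a$ *admits* an assignment $x$ if $\kappa(xa)=\kappa(a)$.

### 2.2 Independence between Variables

Let $X,Y,Z$ be disjoint subsets of $V$, with assignments $x,y,z$. Below, $C$ ranges over the events that depend only on $X$.

**(Def Unr)** $\mathrm{Unr}(X;Y|Z)$ iff $\Pi(xyz)=\min(\Pi(xz),\Pi(yz))$ for all $x,y,z$.

**(Def Str)** $\mathrm{Str}(X;Y|Z)$ iff $N(C|z)>0$ implies $N(C|yz)=N(C|z)$, for all $C$ and all possible $yz$.

**(Def W)** $W(X;Y|Z)$ iff $N(C|z)>0$ implies $N(C|yz)>0$, for all $C$ and all possible $yz$.

Thus Str and W say that every belief about $X$ accepted in a context $z$ is strongly, respectively weakly, independent of the value of $Y$. A finite set of statements *implies* a statement if every distribution satisfying the former, on any finite domains, satisfies the latter.

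**Proposition 2.1.**

1. $W(X;Y|Z)$ holds iff every $x$ admitted by a possible $yz$ is admitted by $z$.
2. $\mathrm{Str}(X;Y|Z)$ holds iff $\kappa(yz)<\kappa(xyz)=\kappa(xz)$ whenever $xz$ and $yz$ are possible and $\kappa(xz)>\kappa(z)$.

*Proof.* An event $C$ is accepted given $a$ iff it contains every $x$ admitted by $a$. This gives 1.

For 2, note that $N(C|a)=\min_{x\notin C}N(\neg x|a)$, so it suffices to consider $C=\neg x$. Now $N(\neg x|a)$ is 0 if $a$ admits $x$, and is $1-\Pi(xa)$ otherwise. If $xz$ is impossible, both necessities in (Def Str) equal 1. Otherwise (Def Str) gives the stated condition. Q.E.D.

## 3 UNRELATEDNESS AND STRONG INDEPENDENCE

A distribution satisfies $\mathrm{Unr}(X;Y|Z)$ iff each of its cuts $\{\omega:\pi(\omega)\ge\alpha\}$, $\alpha>0$, satisfies $E(X;Y|Z)$. Also, every nonempty finite relation is a distribution with values in $\{0,1\}$. So implication for unrelatedness is exactly Herrmann's problem, and is undecidable. Strong independence needs an argument.

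**Lemma 3.1.** Herrmann's problem remains undecidable for conclusions $E(b;c|\emptyset)$, where $b$ and $c$ are single attributes.

*Proof.* Given premises on attributes $U$ and a conclusion $E(A;B|D)$, take new attributes $b,c$ and add the premises
$$E(b;D|\emptyset),\qquad E(b;\,U\setminus AD\,|\,AD),\qquad E(c;\,Ub\setminus BD\,|\,BD).$$

Suppose the original implication holds. Take a value $\beta$ occurring in column $b$, and a tuple $w$. The first new premise gives a tuple with $\beta$ and $w_D$. By $E(A;B|D)$, its $A$-value occurs together with $w_{BD}$. The second new premise attaches $\beta$ to that tuple, and the third attaches $w_c$. Hence $E(b;c|\emptyset)$ holds.

Conversely, let a relation satisfy the original premises, with $a^*d^*$ and $b^*d^*$ occurring in it but not $a^*b^*d^*$. Extend its tuples by $b,c\in\{0,1\}$ in all allowed ways. The value 0 is always allowed. The value $b=1$ is allowed iff $D\ne d^*$ or $A=a^*$, and $c=1$ is allowed iff $BD=b^*d^*$. All premises hold. Both $b=1$ and $c=1$ occur, but never together. Q.E.D.

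**Theorem 3.2** (strong independence). Implication between Str-statements is undecidable.

*Proof.* Let $\Delta$ be a set of dependencies on $U$, with $b,c\in U$. Take new variables $t,a,g$ and the premises
$$\mathrm{Str}(t;Ug|a),\quad \mathrm{Str}(a;Ug|\emptyset),\quad \mathrm{Str}(tag;b|\emptyset),\quad \mathrm{Str}(tag;c|\emptyset),$$
together with $\mathrm{Str}(taX;Y|Zg)$ for each $E(X;Y|Z)\in\Delta$. We show that they imply $\mathrm{Str}(ta;bc|\emptyset)$ iff $\Delta$ implies $E(b;c|\emptyset)$.

Suppose that $\Delta$ implies $E(b;c|\emptyset)$ and that the premises hold. Let $0<h=\kappa(t_0a_0)<\infty$. Choose $g_0$ admitted by $t_0a_0$, and let $R$ be the set of assignments $u$ to $U$ with $\kappa(t_0a_0g_0u)=h$.

Every $u\in R$ has $\kappa(ug_0)<h$. This follows from the first premise if $\kappa(a_0)<h$, and from the second if $\kappa(a_0)=h$. Consequently the premises $\mathrm{Str}(taX;Y|Zg)$ apply to the tuples of $R$, and show that $R$ satisfies $\Delta$. By the third and fourth premises, every possible value of $b$ or of $c$ occurs in $R$. So every possible pair $\beta\gamma$ of such values occurs in $R$. Therefore $\kappa(\beta\gamma)<h=\kappa(t_0a_0\beta\gamma)$, as required.

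Conversely, let a finite relation $R$ satisfy $\Delta$, with values $\beta,\gamma$ of $b,c$ occurring in it but not together. Let $u^*$ be any assignment to $U$ containing both. The possible worlds $(t,a,g,u)$ are:

- $(0,0,0,u)$ for $u\in R$, and $(0,1,1,u^*)$, with rank 0;
- $(1,0,0,u)$ for $u\in R$, with rank 1.

A possible assignment of positive rank contains $t=1$, and gives $a$ and $g$ no value other than 0. So the second premise holds vacuously. The first holds by construction, the third and fourth hold because $\beta$ and $\gamma$ occur in $R$, and the rest hold because $R$ satisfies $\Delta$. The conclusion fails for $t=1$, $a=0$ and $\beta\gamma$. Q.E.D.

## 4 WEAK INDEPENDENCE

### 4.1 Laws and Profiles

For $S,T\subseteq V$, say that $S\preceq T$ is true at a possible world $\omega$ if $\kappa(\omega_S)\le\kappa(\omega_T)$. Write $\prec$ and $\approx$ for the strict part and the equivalence. We say that $S$ is *best* at $\omega$ if $S\approx V$.

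A *law* is a Boolean combination of such comparisons. A distribution satisfies a law if the law is true at all its *possible* worlds. By Proposition 2.1, $W(X;Y|Z)$ is the law
$$XYZ\approx YZ\ \rightarrow\ XZ\approx Z. \tag{1}$$
We solve the implication problem for arbitrary laws.

Fix a family $\mathcal F$ of subsets of $V$ containing $\emptyset$, $V$ and the sets mentioned in the problem. A *profile* is a map $r:\mathcal F\to[0,\infty)$ that is monotone under inclusion and has $r(\emptyset)=0$. The profile of a possible world $\omega$ is $S\mapsto\kappa(\omega_S)$.

A profile $r'$ is an *$S$-witness* of $r$ if it agrees with $r$ on the members of $\mathcal F$ contained in $S$, and $r'(V)=r'(S)$. A set of profiles is *closed* if it contains an $S$-witness of each of its members, for each $S\in\mathcal F$.

**Theorem 4.1** (construction of a joint distribution). A finite nonempty set $P$ of profiles is the set of profiles of the possible worlds of some distribution iff it is closed.

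*Proof.* A best extension of $\omega_S$ supplies an $S$-witness, so closure is necessary.

Conversely, let $P$ be closed. Give the finite set of numbers occurring in $P$ the structure of a cyclic group, in any way, with operation $\oplus$. A value of the variable $v$ is a family $(a_{v,T})$ of group elements, indexed by the sets $T\in\mathcal F$ that contain $v$. Each world $\omega$ then has a *code*
$$c_\omega(T)=\bigoplus_{v\in T}a_{v,T}\quad(T\neq\emptyset),\qquad c_\omega(\emptyset)=0 .$$
Codes have two properties.

(a) The number $c_\omega(T)$ depends only on $\omega_T$.

(b) If $r'\in P$ agrees with $c_\omega$ on the members of $\mathcal F$ contained in $S$, then some world extending $\omega_S$ has code $r'$. Indeed, for each $T\not\subseteq S$ we may pick $v\in T\setminus S$ and adjust $a_{v,T}$, which affects no other entry of the code.

Put $\kappa(\omega)=c_\omega(V)$ if $c_\omega\in P$, and $\kappa(\omega)=\infty$ otherwise. By (b) with $S=\emptyset$, every member of $P$ is a code.

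Let $c_\omega=r\in P$ and $S\in\mathcal F$. By (a), any possible $\omega'$ extending $\omega_S$ has
$$\kappa(\omega')=c_{\omega'}(V)\ge c_{\omega'}(S)=r(S).$$
Applying (b) to an $S$-witness of $r$ shows that this bound is attained. Thus $\kappa(\omega_S)=r(S)$, and the profile of $\omega$ is its code. The case $S=\emptyset$ shows that $\pi=e^{-\kappa}$ has maximum 1. Q.E.D.

### 4.2 A Decision Procedure

A *type* is a total preorder on $\mathcal F$ that extends inclusion. Every profile has a type, and every type is that of some profile. A type $\tau'$ is an $S$-witness of $\tau$ if the two agree on the members of $\mathcal F$ contained in $S$, and $S\approx V$ in $\tau'$.

Given a finite set $\Gamma$ of laws, let $G_0=\emptyset$. Let $G_{k+1}$ consist of the types $\tau$ that satisfy $\Gamma$ and have an $S$-witness in $G_k$ for every $S\in\mathcal F$ with $S\prec V$ in $\tau$. This sequence increases and eventually stops. The types in its union are called *grounded*.

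**Theorem 4.2** (realizable types). A type is that of a possible world in some distribution satisfying $\Gamma$ iff it is grounded.

*Proof.* Take a distribution satisfying $\Gamma$. If $S\prec V$ at $\omega$, a best extension of $\omega_S$ has strictly lower rank than $\omega$, and its type is an $S$-witness. By induction over the finitely many ranks, every possible world has a grounded type.

For the converse we prove, by induction on $k$, that *every* profile $r$ with type in $G_k$ belongs to a finite closed set of profiles satisfying $\Gamma$. Theorem 4.1 then applies.

For each $S$ with $r(S)<r(V)$, choose an $S$-witness $\tau'\in G_{k-1}$ of the type of $r$. On the members of $\mathcal F$ contained in $S$, the numbers given by $r$ are ordered as in $\tau'$. Since the reals are dense, they extend to a profile $r'$ of type $\tau'$, and $r'$ is an $S$-witness of $r$. By induction, $r'$ lies in a suitable closed set $P_S$. For every other $S$, the profile $r$ is its own $S$-witness. So $\{r\}\cup\bigcup_S P_S$ is closed. Q.E.D.

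**Corollary 4.3.** Implication between laws, and hence between W-statements, is decidable in exponential time.

*Proof.* A law follows from $\Gamma$ iff it holds in all grounded types. The size $m$ of $\mathcal F$ is linear in the input, and there are at most $m^m$ types. The sequence $G_k$ can therefore be computed in time $2^{O(m\log m)}$ times a polynomial. Q.E.D.

### 4.3 Axiomatization

The axioms are the propositional tautologies and the following:

(connectedness) $S\preceq T\ \vee\ T\preceq S$

(transitivity) $S\preceq T\wedge T\preceq U\ \rightarrow\ S\preceq U$

(dominance) $S\preceq T$, whenever $S\subseteq T$.

The rules are modus ponens and an induction rule. In it, $\mathcal S$ is any family of subsets of $V$, and each $\psi_S$ is a law that mentions only subsets of $S$.

**(Ind)** From $\varphi\wedge(S\approx V)\rightarrow\psi_S$ for every $S\in\mathcal S$, and from $\bigwedge_{S\in\mathcal S}(S\approx V\vee\psi_S)\rightarrow\varphi$, infer $\varphi$.

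**Theorem 4.4** (soundness and completeness). A law is implied by a finite set $\Gamma$ of laws iff it is derivable from $\Gamma$. One application of (Ind) always suffices.

*Proof.* For soundness, suppose that a distribution satisfies the premises of (Ind). Let $\omega$ be a possible world of least rank violating $\varphi$. If $S\in\mathcal S$ is not best at $\omega$, a best extension of $\omega_S$ has lower rank. It therefore satisfies $\varphi\wedge(S\approx V)$, and hence $\psi_S$. Since $\psi_S$ depends only on $\omega_S$, it also holds at $\omega$. The last premise now gives $\varphi$ at $\omega$, a contradiction.

For completeness, note that a law over $\mathcal F$ true in all types follows propositionally from the axioms. Take $\mathcal S=\mathcal F$. Let $\varphi$ say that the type is grounded. Let $\psi_S$ say that its restriction to the subsets of $S$ is that of some grounded type in which $S\approx V$. Both are finite disjunctions of conjunctions of comparisons.

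The first premises of (Ind) are true in all types. The last is true in all types satisfying $\Gamma$, since such a type is grounded as soon as it has the required grounded witnesses. So $\varphi$ is derivable from $\Gamma$. By Theorem 4.2, if $\Gamma$ implies $\chi$ then $\varphi\rightarrow\chi$ is true in all types. Q.E.D.

### 4.4 Complexity

**Theorem 4.5** (lower bound). Implication between W-statements is EXPTIME-hard, even when $|Y|=1$ and $|Z|\le1$ in every statement.

*Proof.* For variables $p,v$, write $\langle p:X\preceq v\rangle$ for $W(X;p|v)$. At a world where $p$ is best, (1) gives $Xv\approx v$, and hence $u\preceq v$ for all $u\in X$.

*The machine.* EXPTIME equals alternating polynomial space (Chandra, Kozen and Stockmeyer 1981). Fix such a machine, all of whose computations halt, and an input with initial configuration $c_0$. Each non-final configuration $c$ is existential or universal and has two successors $c^1,c^2$.

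Configurations are circular words of polynomial length $n\ge5$, in which exactly one symbol carries the state. The symbol at position $k$ of $c^j$ is a function $\delta_j$ of the symbols at $k-1,k,k+1$ in $c$. We extend $\delta_j$ arbitrarily to all triples. We consider only configurations reachable from $c_0$, and write $|c|$ for the length of the longest computation from $c$.

*The statements.* There is a variable $s$. For each index $i\in\mathbb Z_3$ there are *bits* $(i,k,a_1a_2)$, *windows* $(i,k,a_1a_2a_3a_4)$, and two *gauges* $l_i,h_i$. Here $k$ is a position and the $a$'s are symbols. A bit or window *occurs* in $c$ if its word starts at position $k$ of $c$. The *bank* $K_i$ consists of the bits and gauges of index $i$.

Each window $w=(i,k,a_1a_2a_3a_4)$ contributes the following premises, where $j=1,2$.

(H1) $\langle p:q\preceq w\rangle$, with $p=(i,k,a_1a_2)$ and $q=(i,k+2,a_3a_4)$.

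(H2) $\langle w:K_{i+j}\setminus e\preceq e\rangle$, with $e=(i+j,\,k+1,\,\delta_j(a_1a_2a_3)\delta_j(a_2a_3a_4))$.

(H3) If $a_1$ carries a state that is

- accepting: $\langle w:h_i\preceq l_i\rangle$;
- existential: $\langle w:h_i\preceq h_{i+j}\rangle$ and $\langle w:l_{i+j}\preceq l_i\rangle$;
- universal: $\langle w:h_i\preceq h_{i+1}\rangle$, $\langle w:l_{i+1}\preceq h_{i+2}\rangle$ and $\langle w:l_{i+2}\preceq l_i\rangle$.

We also add:

(H4) $W(l_0;s|\emptyset)$, and $\langle s:K_0\setminus e\preceq e\rangle$ for every bit $e$ of index 0 that occurs in $c_0$.

The conclusion is $W(h_0;s|\emptyset)$.

*If $c_0$ is accepted, the implication holds.* Say that a possible world *displays* $(c,i)$ if all bits of index $i$ that occur in $c$ are best. We show by induction on $|c|$ that, if $c$ is accepted, $h_i\preceq l_i$ holds at every such world $\omega$.

By (H1), the windows of index $i$ that occur in $c$ are best. If $c$ is final, (H3) gives the claim. Otherwise (H2) gives $e\approx K_{i+j}$ for every bit $e$ of index $i+j$ that occurs in $c^j$. So a best extension of $\omega_{K_{i+j}}$ displays $(c^j,i+j)$. If $c^j$ is accepted, $h_{i+j}\preceq l_{i+j}$ holds in that extension, and hence at $\omega$. Chaining these comparisons with (H3) proves the claim.

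The same step applied to (H4) gives $h_0\preceq l_0\approx\emptyset$ wherever $s$ is best. If a value of $s$ admits a value of $h_0$, then $s$ is best at any best extension of the pair. So that value of $h_0$ has rank 0, which is the conclusion.

*If $c_0$ is not accepted, the implication fails.* Let $\mathcal F$ consist of $\emptyset$, $V$ and the sets appearing in (1) for our statements. Call $V$, and the sets $Xpv$ of the statements $\langle p:X\preceq v\rangle$, *large*. The other members are *small*. They are $\emptyset$, singletons, pairs and banks. Each small pair contains $s$ or a window, or consists of two gauges. No large set lies inside a small one, since it has at least three elements and contains $s$ or a window.

A valuation $\rho:V\to\mathbb N$ with maximum $M$ therefore defines a profile, equal to $\max_S\rho$ on small sets $S$ and to $M$ on large sets. By (1), this profile satisfies $\langle p:X\preceq v\rangle$ provided that
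$$\rho(p)=M\ \text{ implies }\ \rho(u)\le\rho(v)\text{ for all }u\in X. \tag{2}$$
It satisfies $W(l_0;s|\emptyset)$ provided that $\rho(s)=0$ or $\rho(l_0)=0$.

We use three kinds of valuations. Unspecified values are 0.

(i) The *root* gives $|c_0|+3$ to $s$, gives $|c_0|+2$ to the bits of index 0 that occur in $c_0$, and gives 1 to $h_0$.

(ii) Take $c$, $i$ and $\lambda,\eta\in\{0,1\}$, subject to $\eta\le\lambda$ if $c$ is accepted. Give $|c|+2$ to the bits and windows of index $i$ that occur in $c$, and put $(l_i,h_i)=(\lambda,\eta)$. If $c$ is not final, give $|c^j|+2$ to the bits of index $i+j$ that occur in $c^j$, and set the other gauges as follows.

- If $c$ is existential, $(l_{i+j},h_{i+j})=(\lambda,\eta)$ for both $j$.
- If $c$ is universal, $(l_{i+1},h_{i+1})=(\mu,\eta)$ and $(l_{i+2},h_{i+2})=(\lambda,\mu)$. Here $\mu=\eta$ if $c^1$ is accepted, and $\mu=\lambda$ otherwise.

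In both cases, $h_{i+j}$ is at most $l_{i+j}$ whenever $c^j$ is accepted.

(iii) Any valuation bounded by $|c_0|+3$ that is nonzero only on one variable, or only on gauges.

All these valuations satisfy the premises. In (i) only $s$ has the maximal value, and (H4) holds. In (ii) the maximal variables are the bits and windows of index $i$ that occur in $c$. Then (2) holds for (H1) because $q$ has value 0 unless $w$ occurs in $c$. It holds for (H2) because $e$ is maximal in its bank, and for (H3) by the choice of gauges. In (iii), the variable $p$ of (2) is never a gauge, so $\rho(p)=M$ forces $\rho$ to vanish on $X$. In all three kinds, $s$ or $l_0$ has value 0.

The resulting finite set of profiles is closed. Let $S\in\mathcal F$ have value below $M$, so that $S$ is small. If $\rho$ is of kind (i) or (ii) and $S$ is a bank on which $\rho$ is not identically zero, then a valuation of kind (ii), for $c_0$ or for $c^j$, is an $S$-witness. For the root, this uses the fact that $c_0$ is not accepted. In every other case, set $\rho$ to 0 outside $S$. The result is an $S$-witness of kind (iii), because in kinds (i) and (ii) the windows and $s$ take only the values 0 and $M$.

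The root violates the conclusion, so Theorem 4.1 provides a counterexample. Q.E.D.

## 5 POSITIVE DISTRIBUTIONS

The construction of Theorem 4.1 declares all unwanted worlds impossible. This feature cannot be removed.

**Theorem 5.1** (positive distributions). Implication between W-statements over positive distributions is undecidable.

*Proof.* Consider deterministic two-counter machines, started in state $q_0$ with both counters zero. Each step depends on the state and on which counters are zero, and changes exactly one counter by $\pm1$. A machine may halt in an accepting state, halt in a rejecting state, or run forever. Such machines simulate Turing machines (Minsky 1967), so no algorithm separates those that accept from those that reject. We construct an implication that holds if the machine accepts and fails if it rejects.

*The variables.* Let the *class* $[n]$ of a number be 0 for $n=0$, and otherwise the member of $\{1,2,3\}$ congruent to $n$ modulo 3. Put $i^+=[i+1]$. The *main variables* are $x_i$, $y_j$ and $f_{qij}$, for classes $i,j$ and states $q$. Write $f_*=f_{q_000}$.

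The *tests* are the ordered pairs
$$(x_i,x_{i^+}),\quad (y_j,y_{j^+}),\quad (x_i,f_{qij}),\quad (y_j,f_{qij}).$$
Each test $k$ has a *switch* variable $t_k$. There are two further variables $b$ and $s$.

A *move* is a pair $(f,f')=(f_{qij},f_{q'i'j'})$ such that some step leads from state $q$ and classes $i,j$ to state $q'$ and classes $i',j'$. It has five tests $k_1,\dots,k_5$, in this order:

- the two tests containing $f$;
- the test joining the old and new variables of the counter that changes;
- the two tests containing $f'$.

It also has four private variables $g_1,\dots,g_4$, called *registers*. With $g_0=f$ and $g_5=f'$, its *link* $(g_{e-1},g_e)$ is *attached* to $k_e$. Thus a link attached to $(u,v)$ involves only registers and possibly $v$.

*The statements.* An *extension scheme* consists of a set $F$ of variables, a set $K$ of tests, and sets $Q_k$ $(k\in K)$ of main variables outside $F$. Put $Z_k=\{b,t_k\}\cup Q_k$ and $T=\bigcup_{k\in K}Z_k$. The scheme stands for the statements $W(F;\,T\setminus Z_k\,|\,Z_k)$, $k\in K$. The premises are as follows.

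(P1) The scheme with $F=\{x_{i^+}\}$, whose tests are $(x_i,x_{i^+})$, with $Q_k=\{x_i\}$, and all tests $(x_{i^+},\cdot)$, with $Q_k=\emptyset$. Likewise for $y$.

(P2) The scheme with $F=\{f_{qij}\}$ and its two tests, with $Q_k=\{x_i\}$ and $Q_k=\{y_j\}$ respectively.

(P3) The scheme in which $F$ is the set of all registers, $K$ is the set of all tests, and $Q_{(u,v)}=\{u,v\}$.

(P4) $W(g;t_k|g')$ for each link $(g,g')$ attached to $k$.

(P5) $W(f_{qij};t_k|\emptyset)$ for accepting $q$ and each test $k$ containing $f_{qij}$.

(P6) $W(X_k;s|t_k)$ for each test $k=(u,v)$, where $X_k=\{b\}\cup(\{u,v\}\cap\{x_0,y_0,f_*\})$.

The conclusion is $W(f_*;s|\emptyset)$.

*Suppose the machine accepts.* Take a positive distribution satisfying the premises. Let a value of $s$ admit a value of $f_*$, and let $\omega$ be a best extension of the pair. Then $s$ is best at $\omega$. Fix the values that $\omega$ gives to $b$ and the switches.

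Call an assignment $a$ to main variables and registers *$k$-tight* if $\kappa(bt_ka)=\kappa(t_k)$. Restrictions of a $k$-tight assignment are $k$-tight. By (P6), the restriction of $\omega$ to $X_k\setminus b$ is $k$-tight, and so is the empty assignment.

By positivity, every assignment to the set $T$ of a scheme admits some value $d$ of $F$. Hence, for any assignment to $\bigcup_k Q_k$, there is one $d$ with the following property: for all $k\in K$, if the restriction to $Q_k$ is $k$-tight, it stays so when $d$ is added.

Starting from $\alpha_0=\omega_{x_0}$, (P1) yields values $\alpha_n$ of $x_{[n]}$ such that $\alpha_n$ is tight for all tests $(x_{[n]},\cdot)$, and $\alpha_n\alpha_{n+1}$ is tight for $(x_{[n]},x_{[n+1]})$. In the same way we get values $\beta_n$ of $y_{[n]}$. For each configuration $c=(q,m,n)$, (P2) yields a value $\gamma_c$ of $f_{q[m][n]}$ such that $\alpha_m\gamma_c$ and $\beta_n\gamma_c$ are tight for their tests. For the initial configuration we can take $\gamma_c=\omega_{f_*}$.

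For a step $c\to c'$, these values make all five tests of the corresponding move tight. Assign the other main variables arbitrarily and apply (P3). We obtain register values such that each link $(g,g')$ of the move is tight for its test $k$. Then $\kappa(t_kgg')=\kappa(t_kg')$, and (P4) gives $\kappa(g)\le\kappa(gg')=\kappa(g')$.

Thus $\kappa(\gamma_c)\le\kappa(\gamma_{c'})$. At the accepting configuration, (P5) gives rank 0. So $\kappa(\omega_{f_*})=0$, and the conclusion holds.

*Suppose the machine rejects.* Choose $L\ge2$ larger than all counter values in the run. Let $D=\{0,\dots,3L\}\cup\{*\}$, with $[*]=0$. The successor of $n<3L$ is $n+1$, and the successor of both $3L$ and $*$ is $3L-2$.

The variables $x_i,y_i$ range over the elements of $D$ of class $i$. The variable $f_{qij}$ ranges over pairs of elements of classes $i,j$. All other variables are binary. A test $(u,v)$ *passes* if $v$ is the successor of $u$ or, when $v$ is an $f$-variable, if $u$ is the corresponding coordinate of $v$.

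The *marked* values are the value 1 of each register and switch, and the values $(m,n)$ of $f_{qij}$ such that $(q,m,n)$ occurs in the run. Every variable has an unmarked value. A link $(g,g')$ is *broken* if $g$ is marked and $g'$ is not. Let $e_k=0$ if $k$ passes and no link attached to $k$ is broken, and let $e_k=1$ otherwise. We need one observation.

(F) *For any values of the main variables, the registers can be set so that $e_k=0$ for every passing test $k$.*

Treat each move separately. If $f$ is unmarked, set its registers to 0. Otherwise, if $f'$ is marked, set them to 1. In the remaining case some test $k_e$ fails, because if $f$ is marked and all five tests pass, then $f'$ carries the next configuration of the run. Set the registers before $g_e$ to 1 and the others to 0. Only the link attached to $k_e$ is then broken. This proves (F).

On the variables other than $s$, define
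$$\kappa_0=\begin{cases}1+\sum_k t_k(1+e_k)&\text{if }b=1,\\ 3\times(\text{number of marked values})&\text{if }b=0.\end{cases}$$
For an assignment $a$ to main variables and registers, we read off two facts.

(M1) The rank of $a$ is 1 if it contains a marked value, and 0 otherwise. Adding $t_k=0$ does not change it.

(M2) After adding $t_k=1$, with or without $b=1$, the rank is 2 if $a$ extends to a world with $e_k=0$, and is 3 otherwise.

We check the schemes. Let an assignment $a$ to $T$ admit a value $d$ of $F$. We must show that $a_{Z_k}$ admits $d$.

- If $b=0$, then $d$ contains no marked value, and the claim follows from additivity.
- If $b=1$ and $t_k=0$, then $a_{Z_k}$ has rank 1 and admits every value of $F$.
- If $b=t_k=1$ in (P1) or (P2), then $a$ extends to a world in which all tests of $K$ pass and all other switches are 0. By (F), every best extension of $a$ has $e_k=0$. So $a_{Z_k}d$ has rank 2, which is the least value in (M2).
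- If $b=t_k=1$ in (P3) and $k$ passes, (F) gives the same result. If $k$ fails, $a_{Z_k}$ has rank 3 and admits every value of $F$.

For (P4), by (M1), $g'$ admits $g$ unless the link is broken. Suppose it is broken. For $t_k=0$, the ranks of $t_kg'$ and $t_kgg'$ are 0 and 1. For $t_k=1$ they are 2 and 3. To obtain the rank 2, set all registers to 0 and let $k=(u,v)$ pass with $v$ unmarked. In neither case does $t_kg'$ admit $g$, so (P4) holds. Premise (P5) holds because the variables it concerns have no marked values.

Finally we add $s$. Let $\omega^*$ be an assignment to the other variables in which $b$ and all switches are 1, $x_0=y_0=0$ and $f_*=(0,0)$. With $M=\max\kappa_0$, put
$$\kappa(\omega,s{=}0)=\kappa_0(\omega),\qquad \kappa(\omega^*,s{=}1)=M,\qquad \kappa(\omega,s{=}1)=M+1+\kappa_0(\omega)\ \ (\omega\ne\omega^*).$$
All ranks are finite, and the marginals not involving $s$ are those of $\kappa_0$.

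In (P6), the value of $s$ changes what is admitted only when $s=t_k=1$. Then only $\omega^*_{X_k}$ is admitted. It is also admitted by $t_k=1$ alone, by (F) and (M2). So all premises hold.

However, $s=1$ admits the value $(0,0)$ of $f_*$, which is marked and has rank 1. The conclusion fails. Q.E.D.

## 6 COMPARATIVE DISCUSSION

The results are summarized below. In every row the domains are arbitrary finite sets.

| Notion | Distributions | Implication |
|---|---|---|
| unrelatedness | all | undecidable (Herrmann) |
| strong independence | all | undecidable |
| weak independence | all | EXPTIME-complete |
| weak independence | positive | undecidable |

In each undecidable case, counterexamples are finite orderings and can be enumerated. So the valid implications are not recursively enumerable, and no effective calculus for them can be both sound and complete.

The dividing line has a simple explanation. Unrelatedness and strong independence can demand that two assignments be jointly possible because each is possible separately. Weak independence only compares the marginals of a world that is already possible. Positivity reintroduces the demand, since it makes every combination of values possible.

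Weak independence is also equivalent to $\Pi(x|yz)\le\Pi(x|z)$ for all $x$ and all possible $yz$, by Proposition 2.1. It is thus one half of the usual equality between conditional possibilities. Acceptance is the same under product-based conditioning, so the results of Sections 4 and 5 apply to (Def W) in that setting too.

## 7 APPLICATION TO EXCEPTION-TOLERANT REASONING

We now add a rule base. Each propositional letter is given a nonempty *scope* in $V$, and may be interpreted by any event that depends only on its scope. For formulas $A,C$ in these letters, the default $A\leadsto C$ holds if $\Pi(A\wedge C)>\Pi(A\wedge\neg C)$.

Boolean combinations of defaults include the assertions used to unblock inheritance, such as
$$(\mathit{bird}\leadsto\mathit{legs})\rightarrow(\mathit{bird}\wedge\mathit{penguin}\leadsto\mathit{legs}).$$
No acyclicity condition is imposed on the rules or on the independence statements.

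**Theorem 7.1** (rules with independence statements). Over all distributions on arbitrary finite domains, satisfiability of Boolean combinations of defaults and W-statements is EXPTIME-complete. The same holds for entailment between such combinations.

*Proof.* Hardness follows from Theorem 4.5. For the upper bound, exponentially many cases reduce satisfiability to that of a conjunction of statements and negated statements.

Each conjunct can be expressed by *universal* conditions, true at all possible worlds, and *existential* conditions, true at some possible world. We use a new constant $c$, denoting a finite rank, for each default.

- A W-statement is universal, and its negation is existential.
- The default $A\leadsto C$ says that some world satisfies $A\wedge C\wedge V\preceq c$, and all satisfy $A\wedge\neg C\rightarrow c\prec V$.
- Its negation splits into two cases. Either all worlds satisfy $\neg(A\wedge C)$, or some world satisfies $A\wedge\neg C\wedge V\preceq c$ and all satisfy $A\wedge C\rightarrow c\preceq V$.

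Let profiles also give truth values to the letters and nonnegative numbers to the constants. These numbers must be the same throughout a closed set. Types record the truth values and a total preorder on $\mathcal F$ and the constants, with $\emptyset$ least. An $S$-witness must also preserve the constants and the letters whose scope lies in $S$.

In Theorem 4.1, code each letter as the sum modulo 2 of bits held by the variables in its scope. Properties (a) and (b) persist, and the proof is otherwise unchanged. The proof of Theorem 4.2 also goes through, with the constants among the numbers kept fixed during interpolation. We apply it with the universal conditions as $\Gamma$.

Include a trivially true existential condition. We claim that the conjunction is satisfiable iff all existential conditions hold in grounded types that induce one common preorder on $\emptyset$ and the constants. Necessity follows from Theorem 4.2. For sufficiency, realize these types by profiles with the same constants, extend each to a finite closed set, and apply Theorem 4.1 to the union.

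There are exponentially many types and preorders, so this criterion can be checked in exponential time. Q.E.D.

Entailment here means truth in all compatible distributions. It is not inference from a selected, least specific one.

## 8 CONCLUSION

Among the three ordinal notions, the one proposed for plausible reasoning is the only one whose conditional statements about variables have a decidable implication problem. This holds for arbitrary finite domains when impossible worlds are allowed, and it survives the addition of default rules.

Two questions remain. Our calculus uses comparisons between marginals, and we have not determined whether a finite calculus exists in the language of W-statements alone. We have also not determined the complexity of implication when the domains are fixed in advance, for instance when all variables are binary.

## References

H. Andréka, J. van Benthem and I. Németi (1998). Modal languages and bounded fragments of predicate logic. *J. Philosophical Logic* 27.

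N. Ben Amor, K. Mellouli, S. Benferhat, D. Dubois and H. Prade (2002). A theoretical framework for possibilistic independence in a weakly ordered setting. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems* 10.

S. Benferhat, D. Dubois and H. Prade (1996). Coping with the limitations of rational inference in the framework of possibility theory. *Proc. UAI*. arXiv:1302.3559.

L. M. de Campos and J. F. Huete (1999). Independence concepts in possibility theory, Parts I and II. *Fuzzy Sets and Systems* 103.

A. Chandra, D. Kozen and L. Stockmeyer (1981). Alternation. *J. ACM* 28.

D. Dubois, L. Fariñas del Cerro, A. Herzig and H. Prade (1994). An ordinal view of independence with application to plausible reasoning. *Proc. UAI*. arXiv:1302.6803.

D. Dubois, L. Fariñas del Cerro, A. Herzig and H. Prade (1997). Qualitative relevance and independence: a roadmap. *Proc. IJCAI*.

P. Fonck (1994). Conditional independence in possibility theory. *Proc. UAI*. arXiv:1302.6806.

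D. Geiger and J. Pearl (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21.

E. Grädel (1999). On the restraining power of guards. *J. Symbolic Logic* 64.

C. Herrmann (1995, 2006). On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation* 122; corrigendum in vol. 204.

L. Kühne and G. Yashfe (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

C. T. Li (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Information Theory* 69. arXiv:2205.11461.

M. Minsky (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

M. Studený (1992). Conditional independence relations have no finite complete characterization. *Trans. 11th Prague Conference on Information Theory*.
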